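\documentclass[11pt]{amsart}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\SDP}{SDP}
\DeclareMathOperator{\EX}{EX}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\ext}{ext}
\newcommand{\one}{\mathds{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\sw}{\mathbb{F}}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\PPT}{\mathrm{PPT}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\ve}{\varepsilon}

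\title[On outer bounds for approximate quantum error correction]{On approximate quantum error correction for iid noise: subexponential extendibility levels and an exchange bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine what extendibility hierarchies certify about approximate quantum error correction (AQEC) for $m$ uses of a fixed finite-dimensional channel, at all levels up to $2^{sm}$ for a small constant $s>0$. Both encoder and decoder may be extended, with all non-signaling constraints and, optionally, all positive partial transpose (PPT) constraints. Suppose that the channel is not entanglement breaking (with PPT constraints: not PPT) and that the rate is below the capacity of the first level. Then the outer bound approaches the optimal $1\to k$ cloning fidelity, where $k$ is the smaller of the number of decoders and the number of receivers to which the channel can be broadcast. Consequently, no subexponential level improves the first-level bound on the quantum capacity unless the channel is antidegradable. We then introduce a different semi-definite program, based on the cost of exchanging the output with the environment. It bounds the channel fidelity of every channel, has size polynomial in $m$ after symmetry reduction, and decays exponentially at every rate above the capacity of any degradable extension. For erasure probabilities in $(0,1/2)$ there is an interval of rates on which this program tends to zero while every subexponential level of the hierarchy tends to one.
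\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Approximate quantum error correction (AQEC) asks for the encoder-decoder pair that best protects a $K$-dimensional logical system against a given noise. The figure of merit is the channel fidelity, which is bilinear in the two unknown maps. Good codes can be found by alternating optimization \cite{RW05}, but showing that no better code exists requires an outer bound.

The basic outer bound is the semi-definite program (SDP) of Leung and Matthews \cite{LM15}, which optimizes over non-signaling codes, possibly with a positive partial transpose (PPT). Berta, Borderi, Fawzi and Scholz \cite{BBFS} made it the first level of a converging hierarchy, in which one of the two parties is copied $n$ times as in the separability test of \cite{DPS04}. Related bounds from extendible channels were developed in \cite{KDWW,HSW23}.

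The case of greatest interest is identical and independent (iid) noise $\cN^{\otimes m}$. Here symmetry reduction has made low levels accessible \cite{CTV,BP26}. In particular, Ko{\ss}mann, Zeiss, Fawzi and Berta \cite{KZFB} combined the symmetries of the noise with those of the hierarchy, gave a rounding scheme, and evaluated the second level for three depolarizing or amplitude damping channels. Their second-level curves lie only slightly below the first-level ones. The convergence guarantees of \cite{BBFS,KZFB} need a level polynomial in the dimension, and hence exponential in $m$. One may hope that far lower levels suffice for iid noise, and that they lead to better bounds on the quantum capacity. This work settles whether they do.

Only partial information was available. If the channel can itself be broadcast to $k$ receivers, then $k$ decoders already limit the fidelity to that of a cloner \cite{KDWW}. In the other direction, a mixing argument shows that $n$ extensions gain at most a factor $n$, which is why regularized unextendibility measures vanish (see, e.g., \cite{DBH26}). This says little about capacities, since a capacity bound only requires the outer bound to stay away from one. Pankowski {\it et al.}~\cite{PBHS13} showed that maps with an extendible Choi matrix are very powerful for entanglement distillation, but their maps are not required to be non-signaling.

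\subsection{Overview of results}

Let $\ext(\cN)$ be the largest number of receivers to which $\cN$ can be broadcast. Thus $\ext(\cN)=1$ exactly when $\cN$ is not antidegradable. We study the hierarchy with $n_e$ encoders, $n_d$ decoders and every non-signaling constraint, with or without every PPT constraint. Its first level is the program of \cite{LM15}, and it is at least as tight as the corresponding hierarchies of \cite{BBFS,KZFB}.

\begin{itemize}
\item \textbf{The limit of the hierarchy.} Assume that $\cN$ is not entanglement breaking, and in the PPT variant that it is not PPT. For every rate $r$ below the first-level capacity there is $s>0$ such that
\begin{align*}
\SDP_{n_e,n_d}(\cN^{\otimes m},K)=\frac{K+k-1}{kK}+o(1),\qquad k=\min\{n_d,\ext(\cN)\},
\end{align*}
uniformly in $n_e,n_d\le 2^{sm}$ and $2\le K\le 2^{rm}$ (Theorem~\ref{thm:limit}). This covers a single logical qubit as well as positive rates. When $k=1$, we show that $n$ extensions are worth at most $O(\log (n/\ve))$ channel uses, up to an error $\ve$ in the fidelity.

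\smallskip
\item \textbf{A dichotomy for capacities.} For every channel, a subexponential level with at least two decoders certifies capacity zero if the channel is antidegradable, and exactly the first-level capacity otherwise (Corollary~\ref{cor:dichotomy}). The only channels whose quantum capacity it can show to vanish are therefore the antidegradable ones and, in the PPT variant, the PPT ones. These are the two classical mechanisms of incapacity \cite{SS12}.

\smallskip
\item \textbf{An outer bound that does not collapse.} We introduce an SDP bound $\EX(\cN,K)$ on the channel fidelity of an arbitrary channel, which acts on the output and the environment. It decays exponentially in $m$ at all rates above the capacity of any degradable extension of the noise. It also yields a family of SDP bounds on the quantum capacity whose infimum is at most every degradable-extension bound (Theorem~\ref{thm:exchange}). The program does not need to be given an extension. For the erasure channel it separates from the hierarchy by the largest possible margin (Corollary~\ref{cor:erasure}).
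\end{itemize}

The first two results rest on one observation. A few channel uses can carry a test that at most $\ext(\cN)$ decoders pass simultaneously. A feasible point of the hierarchy can run this test and hand its resources only to the decoders that pass. The work lies in making this exactly non-signaling and PPT for exponentially many parties.

The results have the following limits. Theorem~\ref{thm:limit} does not cover general sum-of-squares relaxations, or PPT constraints imposed on purifications. Nor does it cover fractional extendibility \cite{AS26,CAS26}, which recombines individual channel uses. We do not claim that the exchange bound gives the capacity of a general channel, or that it is strictly better than the best degradable extension.

The hierarchy is set up in Section~\ref{sec:aqec} and solved asymptotically in Section~\ref{sec:limit}. Section~\ref{sec:exchange} develops the exchange bound, and Section~\ref{sec:examples} compares the two on standard noise models.

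\section{Approximate quantum error correction (AQEC)}\label{sec:aqec}

\subsection{Framework}

All spaces are finite dimensional, $\log$ is to base two, and $\|\cdot\|$ is the operator norm. Identity factors are often suppressed. We write $|\Gamma\rangle=\sum_i|ii\rangle$ and $\Gamma=|\Gamma\rangle\langle\Gamma|$, and $\Phi$ for the normalization of $\Gamma$. A channel $\cN$ from $A$ to $B$ has the Choi matrix $J_\cN=(\mathrm{id}\otimes\cN)(\Gamma)$. It is called PPT if $J_\cN^{\tp_B}\ge0$.

For logical systems $L,\hat L$ of dimension $K\ge2$, the channel fidelity is
\begin{align}
F(\cN,K)\coloneqq\max_{\mathcal E,\mathcal D}\ \tr\big[\Phi\,(\mathrm{id}\otimes\mathcal D\circ\cN\circ\mathcal E)(\Phi)\big]
=\max_{\mathcal E,\mathcal D}\ \frac1{K^2}\tr\big[(J_{\mathcal E}\otimes J_{\mathcal D})(\Gamma_{L\hat L}\otimes J_\cN^{\tp})\big],
\end{align}
where $\mathcal E$ maps $L$ to $A$ and $\mathcal D$ maps $B$ to $\hat L$. The quantum capacity $Q(\cN)$ is the supremum of the rates $r$ with $F(\cN^{\otimes m},\lceil2^{rm}\rceil)\to1$.

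The \emph{extendibility number} $\ext(\cN)$ is the supremum of all $k$ for which some channel from $A$ to $B_1\cdots B_k$ has all its marginals equal to $\cN$. It is finite unless $\cN$ is entanglement breaking \cite{DPS04}. Antidegradability is equivalent to $\ext(\cN)\ge2$.

\subsection{A two-sided hierarchy}

Consider $n_e$ encoders with inputs $L_i$ and outputs $A_i$, and $n_d$ decoders with inputs $B_j$ and outputs $\hat L_j$. We refer to all of them as parties.

\begin{definition}\label{def:box}
An \emph{NS box} is an operator $Z$ on all inputs and outputs such that
\begin{enumerate}
\item[(i)] $Z\ge0$, and tracing out all outputs gives the identity;
\item[(ii)] $Z$ is invariant under permutations of the encoders and under permutations of the decoders;
\item[(iii)] tracing out the output of any one party gives an operator that acts as the identity on the input of that party.
\end{enumerate}
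It is a \emph{PPT box} if in addition
\begin{enumerate}
\item[(iv)] $Z$ remains positive when the systems of any set of parties are transposed.
\end{enumerate}
\end{definition}

By (iii), every set of parties has a marginal box, obtained by tracing out the other outputs and dropping the resulting identities. It inherits all the conditions. Let $Z_{1,1}$ be the marginal on one encoder and one decoder. For $\star\in\{\NS,\PPT\}$ we define
\begin{align}
\SDP^\star_{n_e,n_d}(\cN,K)\coloneqq\max_{Z\ \star\text{ box}}\val(Z),\qquad
\val(Z)\coloneqq\frac1{K^2}\tr\big[Z_{1,1}(\Gamma_{L\hat L}\otimes J_\cN^\tp)\big].
\end{align}
The boxes $J_{\mathcal E}^{\otimes n_e}\otimes J_{\mathcal D}^{\otimes n_d}$ show that this is an upper bound on $F(\cN,K)$. It is non-increasing in $n_e$ and $n_d$. Up to conventions, the hierarchies of \cite{BBFS,KZFB} extend one of the two parties and keep a subset of the constraints. Our lower bounds therefore apply to them as well.

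The \emph{first-level capacity} is
\begin{align}\label{eq:Q1}
Q_1^\star(\cN)\coloneqq\sup\Big\{r>0\ \Big|\ \min_{2\le K\le2^{rm}}\SDP^\star_{1,1}(\cN^{\otimes m},K)\to1\Big\},
\end{align}
with $\sup\emptyset=0$. The number $Q_1^\NS$ is the entanglement-assisted quantum capacity, that is, half of the maximal mutual information of the channel \cite{BSST02,LM15}.

\subsection{The cloning bound}

Put $f_k(K)\coloneqq(K+k-1)/(kK)$. The following facts are known (see \cite{Wer98,KDWW,LM15}), and we include the short proof.

\begin{proposition}\label{prop:cloning}
\begin{enumerate}
\item[(a)] Every state $\sigma$ on $L\hat L_1\cdots\hat L_k$ satisfies $\frac1k\sum_j\tr[\sigma\,\Phi_{L\hat L_j}]\le f_k(K)$. Equality holds for some state that is permutation invariant on the $\hat L_j$ and has $\sigma_L=\one/K$.
\item[(b)] If $k\le\min\{n_d,\ext(\cN)\}$, then $\SDP^\star_{n_e,n_d}(\cN^{\otimes m},K)\le f_k(K)$. In particular, all values are at most one.
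\item[(c)] If $\cN$ is PPT, then $\SDP^\PPT_{n_e,n_d}(\cN^{\otimes m},K)\le1/K$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The norm of $\sum_j\Phi_{L\hat L_j}$ equals that of the block matrix $(\Phi_{L\hat L_i}\Phi_{L\hat L_j})_{ij}$. The off-diagonal blocks have norm $1/K$, so this is at most $1+(k-1)/K$. The vector $\sum_j|\Gamma\rangle_{L\hat L_j}|0\rangle^{\otimes(k-1)}$ is an eigenvector with this eigenvalue. Normalize it and twirl with $\overline u\otimes u^{\otimes k}$.

(b) Let $\tilde J$ be the Choi matrix of a broadcast of $\cN^{\otimes m}$ to $k$ receivers, and let $Z$ be the marginal of a box on one encoder and $k$ decoders. Put $\sigma=K^{-1}\tr_{AB_1\cdots B_k}[Z\tilde J^\tp]\ge0$. By (iii), each marginal $\sigma_{L\hat L_j}$ equals $K^{-1}\tr_{AB}[Z_{1,1}J^\tp_{\cN^{\otimes m}}]$. This operator has unit trace and overlap $\val(Z)$ with $\Phi$. Now apply (a).

(c) In this case the state $\sigma_{L\hat L_1}$ is PPT, so its overlap with $\Phi$ is at most $1/K$.
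\end{proof}

\section{The hierarchy under iid noise}\label{sec:limit}

We call $\cN$ \emph{admissible} for $\star=\NS$ if it is not entanglement breaking, and for $\star=\PPT$ if it is not PPT. Until Theorem~\ref{thm:limit} we fix $\star$ and an admissible channel. In both cases $k_0\coloneqq\ext(\cN)$ is finite.

\subsection{A test that few decoders can pass}

Let $\varrho\coloneqq J_\cN^\tp/d_A$. Fix informationally complete measurements $\{\mathsf A_x\}$ on $A$ and $\{\mathsf B_y\}$ on $B$, with finitely many non-zero elements, and put
\begin{align}
q(x,y)\coloneqq\tr[\varrho\,(\mathsf A_x\otimes\mathsf B_y)].
\end{align}
For a tolerance $\theta>0$, a pair of strings $(x^\ell,y^\ell)$ is \emph{accepted} if its empirical distribution differs from $q$ by at most $\theta$ in every entry.

Measure one system $A^\ell$ and $n$ systems $B_1^\ell,\dots,B_n^\ell$ letter by letter. Decoder $j$ \emph{passes} if $(x^\ell,y_j^\ell)$ is accepted. For $S\subseteq[n]$ let $\Omega_S$ be the effect of the event that exactly the decoders in $S$ pass. For $U\subseteq[n]$ put
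\begin{align}
T_U\coloneqq\sum_{S\supseteq U}\Omega_S,\qquad \overline T_U\coloneqq d_A^{-\ell}\,\one_{A^\ell}\otimes\tr_{A^\ell}T_U,
\end{align}
and abbreviate $T_j=T_{\{j\}}$. The operator $T_U$ acts as the identity on every decoder outside $U$. Each $\Omega_S$ is a sum of tensor products of positive operators, so all its partial transposes are positive.

\begin{lemma}\label{lem:test}
There are $\theta,c,c_0>0$, depending only on $\cN$, such that for all $\ell$ and $\ve_\ell\coloneqq c_0e^{-c\ell}$:
\begin{enumerate}
\item[(a)] $\tr[T_1\varrho^{\otimes\ell}]\ge1-\ve_\ell$;
\item[(b)] $T_U\le\ve_\ell\one$ whenever $|U|=k_0+1$;
\item[(c)] $\overline T_1\le\ve_\ell\one$;
\item[(d)] if $\cN$ is not PPT, then $T_1^{\tp_{B_1}}\le\ve_\ell\one$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Hoeffding's inequality, for any $\theta>0$.

For the other parts, let $\{N_z\}$ be a measurement and let $\mathcal C$ be the compact convex set of its outcome distributions. Let $\mathcal A$ be a compact convex set of distributions that is disjoint from $\mathcal C$. By separation there are numbers $w_z\in[-1,1]$ and $\delta\in(0,1]$ with $\sum_zw_zN_z\le0$ and $\sum_zw_za_z\ge\delta$ for all $a\in\mathcal A$. Take $t=\delta/2$ and use $e^{tw}\le1+tw+t^2$. The effect of the event that $\ell$ outcomes have their empirical distribution in $\mathcal A$ is then at most
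\begin{align}\label{eq:sanov}
e^{-t\delta\ell}\Big(\sum_ze^{tw_z}N_z\Big)^{\otimes\ell}\le e^{-t\delta\ell}(1+t^2)^\ell\,\one\le e^{-\delta^2\ell/4}\,\one .
\end{align}

We apply this three times. In each case $\mathcal A_\theta$ is the set of distributions whose marginals on all pairs $(x,y_j)$ are $\theta$-close to $q$. By compactness, it suffices to check that $\mathcal A_0$ is disjoint from $\mathcal C$.

For (b), use the measurement $\mathsf A_x\otimes\mathsf B_{y_1}\otimes\cdots\otimes\mathsf B_{y_{k_0+1}}$. By informational completeness, a state with distribution in $\mathcal A_0$ has all marginals on $AB_j$ equal to $\varrho$. Its transpose would be the normalized Choi matrix of a broadcast to $k_0+1$ receivers, which does not exist.

For (c), use the measurement $d_A^{-1}\tr[\mathsf A_x]\,\mathsf B_y$ on $B$. It yields $q$ only if $\varrho$ is a product state, whereas $\varrho$ is entangled.

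For (d), use $\mathsf A_x\otimes\mathsf B_y^\tp$. It yields $q$ only on the operator $\varrho^{\tp_B}$, which is not a state.
\end{proof}

Put $k=\min\{n,k_0\}$, and let $\tp_I$ transpose the systems of the decoders in $I\subseteq[n]$. For $\star=\NS$ we only consider $I=\emptyset$. Call a set $S$ \emph{bad} if $|S|>k$ or $S\cap I\ne\emptyset$. A bad set contains an element of $I$, or a set of size $k+1=k_0+1$ that is disjoint from $I$. Lemma~\ref{lem:test}~(b) and (d) therefore give
\begin{align}\label{eq:bad}
\sum_{S\text{ bad}}\Omega_S^{\tp_I}\le2n^{k+1}\ve_\ell\,\one .
\end{align}
For a box with one encoder, the transpositions $\tp_I$ suffice to verify (iv), because a full transposition preserves positivity.

\subsection{Extending the decoder}

The first construction gives a first-level box to one of the decoders that pass the test.

\begin{proposition}\label{prop:transfer}
For every channel $\cM$, all $n,\ell\ge1$, $K\ge2$ and $k=\min\{n,k_0\}$,
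\begin{align}
\SDP^\star_{1,n}(\cN^{\otimes\ell}\otimes\cM,K)\ge\frac1k\SDP^\star_{1,1}(\cM,K)-3n^{k+2}\ve_\ell .
\end{align}
\end{proposition}

\begin{proof}
Let $\zeta=k+2n^{k+2}\ve_\ell$. By \eqref{eq:bad},
\begin{align}
\sum_jT_j^{\tp_I}=\sum_S|S|\,\Omega_S^{\tp_I}\le\zeta\one .
\end{align}
Hence $\Lambda_j\coloneqq T_j/\zeta$ and $\Lambda_0\coloneqq\one-\sum_j\Lambda_j$ are positive, and remain so under $\tp_I$.

Let $X$ be an optimal first-level box for $\cM$, with marginals $X_e$ on the encoder and $X_d$ on the decoder. A superscript $(j)$ indicates that decoder $j$ is used. Define
\begin{align}
Z&\coloneqq d_A^{-\ell}\Big[\Lambda_0\otimes X_e\otimes\bigotimes_iX_d^{(i)}+\sum_j\Lambda_j\otimes X^{(j)}\otimes\bigotimes_{i\ne j}X_d^{(i)}\Big]\label{eq:Z1}\\
&\,=d_A^{-\ell}\Big[\one\otimes X_e\otimes\bigotimes_iX_d^{(i)}+\sum_j\Lambda_j\otimes\big(X^{(j)}-X_e\otimes X_d^{(j)}\big)\otimes\bigotimes_{i\ne j}X_d^{(i)}\Big].\label{eq:Z2}
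\end{align}
Here $A^\ell$ is part of the output of the encoder, and $B_j^\ell$ is part of the input of decoder $j$. Positivity, (ii), and for $\star=\PPT$ also (iv), can be read off \eqref{eq:Z1}.

The difference $X-X_e\otimes X_d$ vanishes when either of its two outputs is traced out. Tracing out the output of the encoder therefore removes the whole sum in \eqref{eq:Z2}. Tracing out $\hat L_j$ removes its $j$-th term, and the remaining terms then act as the identity on the input of decoder $j$. This proves (iii) and the normalization.

Finally, $Z_{1,1}=d_A^{-\ell}[\Lambda_1\otimes X+(\one-\Lambda_1)\otimes X_e\otimes X_d]$. Dropping the second term gives
\begin{align}
\val(Z)\ge\tr[\Lambda_1\varrho^{\otimes\ell}]\val(X)\ge\frac{1-\ve_\ell}{\zeta}\val(X)\ge\frac{\val(X)}k-3n^{k+2}\ve_\ell,
\end{align}
where we used $\val(X)\le1$.
\end{proof}

For small $K$ it is better to give an approximate clone to every decoder that passes. We enforce the non-signaling conditions by inclusion-exclusion, as is customary for Sherali--Adams relaxations, and restore positivity afterwards.

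\begin{proposition}\label{prop:clone}
For all $n,\ell\ge1$, $K\ge2$ and $k=\min\{n,k_0\}$,
\begin{align}
\SDP^\star_{1,n}(\cN^{\otimes\ell},K)\ge f_k(K)-(2nK)^{2k+2}\ve_\ell .
\end{align}
\end{proposition}

\begin{proof}
Let $\sigma$ be the optimal state from Proposition~\ref{prop:cloning}~(a). For $U\subseteq[n]$ with $|U|\le k$, let $s_U$ be $K^{|U|+1}$ times the marginal of $\sigma$ on $L$ and $|U|$ clones, placed on $L\hat L_U$. Then $s_\emptyset=\one$, and $K^{-1}\tr_{\hat L_j}s_U=s_{U\setminus\{j\}}$ for $j\in U$. The operators
\begin{align}
\Delta_U\coloneqq\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}s_{U'}
\end{align}
therefore satisfy
\begin{align}\label{eq:moebius}
\tr_{\hat L_j}\Delta_U=0\quad(j\in U),\qquad\sum_{U\subseteq S}\Delta_U=s_S\ge0\quad(|S|\le k).
\end{align}
A partial transpose of a state has norm at most one. Hence $\|\Delta_U^{\tp_I}\|\le2^kK^{k+1}$, and
\begin{align}
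\sum_{|U|\le k}\|\Delta_U^{\tp_I}\|\le D\coloneqq(4n)^kK^{k+1}.
\end{align}

Put $\eta=3n^{k+1}D\ve_\ell$. Since $\eta+2\ve_\ell\le(2nK)^{2k+2}\ve_\ell$, we may assume $\eta\le1$. Define
\begin{align}
Y\coloneqq\sum_{1\le|U|\le k}(T_U-\overline T_U)\otimes\Delta_U,\qquad Z\coloneqq\frac{\one+(1-\eta)Y}{d_A^\ell K^n}.
\end{align}
Condition (ii) is clear. Since $\tr_{A^\ell}Y=0$, we obtain (iii) for the encoder and the normalization. Tracing out $\hat L_j$ removes all terms with $j\in U$, and the other terms act as the identity on $B_j^\ell$. This is (iii) for the decoders.

For positivity and (iv), write
\begin{align}
\one+Y^{\tp_I}=\sum_S\Omega_S^{\tp_I}\otimes\sum_{U\subseteq S,\,|U|\le k}\Delta_U^{\tp_I}\ -\sum_{1\le|U|\le k}\overline T_U^{\,\tp_I}\otimes\Delta_U^{\tp_I}.
\end{align}
If $S$ is not bad, its term is $\Omega_S^{\tp_I}\otimes s_S\ge0$. By \eqref{eq:bad}, the bad terms sum to at least $-2n^{k+1}D\ve_\ell\one$. For $j\in U$ we have $0\le\overline T_U^{\,\tp_I}\le\overline T_j^{\,\tp_I}\le\ve_\ell\one$, by Lemma~\ref{lem:test}~(c) and because $\overline T_j$ acts on $B_j^\ell$ alone. So the last sum has norm at most $D\ve_\ell$. Thus $\one+Y^{\tp_I}\ge-\eta\one$, and
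\begin{align}
\one+(1-\eta)Y^{\tp_I}=\eta\one+(1-\eta)(\one+Y^{\tp_I})\ge0 .
\end{align}

Only $U=\{1\}$ contributes to $Z_{1,1}$, which gives
\begin{align}
\val(Z)=K^{-2}+(1-\eta)\tr\big[(T_1-\overline T_1)\varrho^{\otimes\ell}\big]\big(f_k(K)-K^{-2}\big)\ge f_k(K)-\eta-2\ve_\ell .
\end{align}
This proves the claim.
\end{proof}

\subsection{Extending the encoder}

Additional encoders are easier to accommodate, because an encoder can announce which box it uses. The idea is that of position-based coding \cite{AJW19}.

\begin{proposition}\label{prop:encoders}
For every channel $\cM$, all $n_e,n_d,\ell\ge1$ and $K\ge2$,
\begin{align}
\SDP^\star_{n_e,n_d}(\cN^{\otimes\ell}\otimes\cM,K)\ge\SDP^\star_{1,n_d}(\cM,K)-n_e\ve_\ell .
\end{align}
\end{proposition}

\begin{proof}
We first obtain a classical code with $n_e$ messages. Draw the letters of all codewords independently with probabilities $\tr[\mathsf A_x]/d_A$, and send the letter $x$ as the state $\mathsf A_x/\tr[\mathsf A_x]$. The receiver measures $\{\mathsf B_y^\tp\}$, so the transmitted letter and the outcome have the joint distribution $q$. The receiver looks for a unique accepted codeword. By Lemma~\ref{lem:test}~(a) and (c), the average error probability is at most $n_e\ve_\ell$. Fix a code that achieves this, with states $\phi_a$ and decoding measurement $\{N_a\}$.

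Let $X$ be an optimal box for $\cM$ with one encoder and $n_d$ decoders. Write $X^{(i,S)}$ for its marginal on the encoder and $|S|$ decoders, placed on encoder $i$ and the decoders in $S$. Define
\begin{align}
Z\coloneqq\frac1{n_e!}\sum_{\pi\in S_{n_e}}\ \sum_{a\in[n_e]^{n_d}}\ \bigotimes_i\phi_{\pi(i)}\otimes\bigotimes_jN_{a_j}^\tp\otimes\bigotimes_iX^{(i,\{j\,:\,a_j=\pi(i)\})}.
\end{align}
Positivity and, where required, (iv) hold term by term, and (ii) holds for the sum. Condition (iii) for an encoder also holds term by term. If we trace out $\hat L_j$, the last tensor product no longer depends on $a_j$, and $\sum_{a_j}N_{a_j}^\tp=\one$. This gives (iii) for the decoders and the normalization.

In $\val(Z)$ all terms are non-negative. Those with $a_1=\pi(1)$ contribute at least $(1-n_e\ve_\ell)\val(X)$.
\end{proof}

\subsection{The limit}

We can now evaluate the hierarchy.

\begin{theorem}[Limit of the hierarchy]\label{thm:limit}
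Let $\star\in\{\NS,\PPT\}$. Assume that $\cN$ is not entanglement breaking if $\star=\NS$, and not PPT if $\star=\PPT$. Write $k=\min\{n_d,\ext(\cN)\}$ and $n=\max\{n_e,n_d\}$.
\begin{enumerate}
\item[(a)] There are $c,c_0>0$, depending only on $\cN$, such that for all $n_e,n_d,\ell\ge1$, $K\ge2$ and $m>2\ell$,
\begin{align}\label{eq:main_a}
\SDP^\star_{n_e,n_d}(\cN^{\otimes m},K)\ge\frac1k\SDP^\star_{1,1}(\cN^{\otimes(m-2\ell)},K)-4c_0\,n^{k+2}e^{-c\ell}.
\end{align}
\item[(b)] We have $Q_1^\star(\cN)>0$. For every $0<r<Q_1^\star(\cN)$ there is $s>0$ such that
\begin{align}
\lim_{m\to\infty}\ \max_{n_e,n_d\le2^{sm}}\ \max_{2\le K\le2^{rm}}\ \Big|\SDP^\star_{n_e,n_d}(\cN^{\otimes m},K)-\frac{K+k-1}{kK}\Big|=0 .
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) combines Propositions~\ref{prop:transfer} and \ref{prop:encoders}, each with $\ell$ channel uses. Splitting the $m$ uses evenly between Propositions~\ref{prop:clone} and \ref{prop:encoders} gives
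\begin{align}\label{eq:main_small}
\SDP^\star_{n_e,n_d}(\cN^{\otimes m},K)\ge f_k(K)-2(2nK)^{2k+2}\ve_{\lfloor m/2\rfloor}.
\end{align}
For $n=1$ we have $f_k(K)=1$, so $Q_1^\star(\cN)>0$.

Given $r$, choose $r'\in(r,Q_1^\star(\cN))$ and $\beta>0$ with $r\le(1-2\beta)r'$, and put $\ell=\lfloor\beta m\rfloor$. Since $k\le k_0$, there is $s>0$ such that the error terms in \eqref{eq:main_a} and \eqref{eq:main_small} tend to zero uniformly for $n,K\le2^{sm}$.

For $K\le2^{sm}$ we use \eqref{eq:main_small}. For $2^{sm}<K\le2^{rm}$ we use \eqref{eq:main_a}, whose error term does not depend on $K$. Here $K\le2^{r'(m-2\ell)}$, so the first-level value tends to one uniformly, and $f_k(K)-1/k\le2^{-sm}$. In both cases Proposition~\ref{prop:cloning}~(b) is the matching upper bound.
\end{proof}

For sequences $n_e(m)$ and $n_d(m)$, define $Q^\star_{n_e,n_d}(\cN)$ as in \eqref{eq:Q1} with $\SDP^\star_{n_e,n_d}$ in place of $\SDP^\star_{1,1}$. This is the upper bound on $Q(\cN)$ that these levels certify.

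\begin{corollary}[Dichotomy]\label{cor:dichotomy}
Let $\cN$ be any channel, and let $n_e,n_d=2^{o(m)}$ with $n_d\ge2$. Then
\begin{align}
Q^\star_{n_e,n_d}(\cN)=\begin{cases}0&\text{if $\cN$ is antidegradable,}\\ Q_1^\star(\cN)&\text{otherwise.}\end{cases}
\end{align}
Moreover, $Q^\NS_{n_e,n_d}(\cN)=0$ if and only if $\cN$ is antidegradable, and $Q^\PPT_{n_e,n_d}(\cN)=0$ if and only if $\cN$ is antidegradable or PPT.
\end{corollary}

\begin{proof}
If $\cN$ is antidegradable, all values are at most $f_2(K)\le3/4$. If $\cN$ is PPT and $\star=\PPT$, all values, including those of the first level, are at most $1/2$. In the remaining cases $\cN$ is admissible and $k=1$. Theorem~\ref{thm:limit} then gives $Q^\star_{n_e,n_d}\ge Q_1^\star>0$, and the reverse inequality follows from monotonicity in the level.
\end{proof}

With a single decoder, as in \cite{KZFB}, we always have $k=1$. So for admissible channels, subexponentially many encoders never improve on $Q_1^\star$.

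The test also has a consequence for the model of \cite{KDWW}, where an $n$-extendible post-processing is free. Let $\cN$ be non-antidegradable, and let the parties share $\ell$ copies of its Choi state. Measure $\{\Lambda_j^\tp\}_{j=0}^n$. On outcome $j\ge1$, give a maximally entangled state to the sender and receiver $j$, and maximally mixed states to the other receivers. On outcome $0$, give maximally mixed states to everyone. The marginal channel for the sender and receiver $1$ depends only on $\Lambda_1$, so it is $n$-extendible. It generates entanglement of any dimension with fidelity at least $1-3n^3\ve_\ell$. In that model the rate of entanglement generation is therefore infinite for every fixed $n$.

\section{An outer bound from exchanging output and environment}\label{sec:exchange}

\subsection{The program}

Let $\cN$ now be an arbitrary channel, with Stinespring isometry $V:A\to BE$, and let $\Pi=VV^\dagger$. We define
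\begin{equation}\label{eq:EX}
\begin{aligned}
\EX(\cN,K)\coloneqq\min\ &\lambda+\kappa/K\\
\operatorname{s.th.}\ &\lambda\ge0,\qquad \Pi\le M+\lambda\one_{BE},\\
&-P\le M^{\tp_B}\le P,\qquad \tr_BP\le\kappa\one_E,
\end{aligned}
\end{equation}
where $M$ and $P$ are Hermitian operators on $BE$. The size of this SDP does not depend on $K$. For $\cN^{\otimes m}$ we use $V^{\otimes m}$, and the program is then invariant under permutations of the $m$ uses. For fixed $\cN$, the standard symmetry reduction (see, e.g., \cite{FST22}) brings it to a size polynomial in $m$.

\begin{proposition}\label{prop:converse}
For every channel $\cN$ and every $K\ge2$ we have $F(\cN,K)\le\EX(\cN,K)$.
\end{proposition}

\begin{proof}
Fix an optimal code and let $\bar L$ be the reference system. The encoded state on $\bar LA$ is a mixture of pure states, and one of them, say $\phi$, is decoded with fidelity at least $F(\cN,K)$. Let $W:B\to\hat LG$ be a Stinespring isometry of the decoder. There is a unit vector $\xi$ on $GE$ such that $\vartheta\coloneqq W^\dagger(\Phi_{\bar L\hat L}\otimes\xi)$ satisfies
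\begin{align}
F(\cN,K)\le|\langle\vartheta|V\phi\rangle|^2\le\|\Pi\vartheta\|^2=\tr[\Pi\tau],\qquad
\tau\coloneqq\tr_{\bar L}|\vartheta\rangle\langle\vartheta|=\frac1KW^\dagger(\one_{\hat L}\otimes|\xi\rangle\langle\xi|)W .
\end{align}
Note that $\tr\tau\le1$. In a Schmidt basis, $|\xi\rangle\langle\xi|^{\tp_G}=\xi_E^{1/2}C\,\xi_E^{1/2}$, where $\xi_E$ is the reduced state and $C$ is a Hermitian partial isometry that swaps the Schmidt indices. Hence $\pm|\xi\rangle\langle\xi|^{\tp_G}\le\one_G\otimes\xi_E$, and
\begin{align}
\pm\tau^{\tp_B}\le\Sigma\coloneqq\frac1K\one_B\otimes\xi_E .
\end{align}
For a feasible point of \eqref{eq:EX}, add the inequalities $\tr[(P\mp M^{\tp_B})(\Sigma\pm\tau^{\tp_B})]\ge0$. This gives
\begin{align}
\tr[M\tau]=\tr[M^{\tp_B}\tau^{\tp_B}]\le\tr[P\Sigma]\le\kappa/K .
\end{align}
Thus $\tr[\Pi\tau]\le\lambda+\kappa/K$.
\end{proof}

\subsection{The exchange norm}

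Let $B'$ be a copy of $B$, and let $\sw$ denote the swap of two systems. For any operator $M$ on $BE$ we define
\begin{align}\label{eq:exnorm}
\|M\|_\ex\coloneqq\inf\big\{\|a_1\|\|a_2\|\ \big|\ M=a_1^\dagger\,\sw_{BB'}\,a_2,\quad a_1,a_2:E\to B'G\big\},
\end{align}
where $G$ is an arbitrary auxiliary system. In such a factorization, the environment produces a candidate output $B'$, which is exchanged with the real one.

This is the diamond norm of the map with Choi matrix $M^{\tp_B}$ \cite{Wat13}. The associated dual quantity on states corresponds to the unextendible fidelity of \cite{WWW24}, and exchanging two subsystems was studied as a task in \cite{OW05}. We only need the following properties.

\begin{lemma}\label{lem:norm}
\begin{enumerate}
\item[(a)] We have $\|M\|_\ex\le\kappa$ if and only if there are $P_1,P_2$ with
\begin{align}\label{eq:block}
\begin{pmatrix}P_1&M^{\tp_B}\\(M^{\tp_B})^\dagger&P_2\end{pmatrix}\ge0,\qquad\tr_BP_1\le\kappa\one,\quad\tr_BP_2\le\kappa\one .
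\end{align}
In particular, $\|\cdot\|_\ex$ is a norm, and $\EX(\cN,K)\le\|\Pi-M\|+\|M\|_\ex/K$ for every $M$.
\item[(b)] $\|M\|_\ex\le d_B\|M\|$ and $\|M\otimes M'\|_\ex\le\|M\|_\ex\|M'\|_\ex$.
\item[(c)] Multiplying $M$ on either side by $X_B\otimes Y_E$ increases $\|M\|_\ex$ by a factor of at most $\|X\|\|Y\|$.
\item[(d)] Let $M$ act on $B_0E$ and let $W:B_0\to BE_1$ be an isometry. Then $\|WMW^\dagger\|_\ex\le\|M\|_\ex$, where the left side refers to the output $B$ and the environment $E_1E$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The assignment $a\mapsto\alpha=\langle\Gamma|_{BB'}a$ is a bijection from maps $E\to B'G$ to maps $BE\to G$, and $\tr_B[\alpha^\dagger\alpha]=a^\dagger a$. Since $\sw^{\tp_B}=\Gamma$, the factorization in \eqref{eq:exnorm} is equivalent to $M^{\tp_B}=\alpha_1^\dagger\alpha_2$. After rescaling so that $\|a_1\|=\|a_2\|$, the block matrix in \eqref{eq:block} is the Gram matrix of $\alpha_1$ and $\alpha_2$. Conversely, every positive block matrix is such a Gram matrix, and the infimum is attained by compactness. Adding solutions of \eqref{eq:block} gives the triangle inequality. Finally, $(M+M^\dagger)/2$, $P=(P_1+P_2)/2$ and $\lambda=\|\Pi-M\|$ are feasible in \eqref{eq:EX}.

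(b) We have $M_{BE}=\tr_{B'}[\sw_{BB'}M_{B'E}]$. With a further copy $B''$ of $B$, we may therefore take $a_1=|\Gamma\rangle_{B'B''}\otimes\one_E$ and $a_2=M_{B'E}\,a_1$. For the second claim, take tensor products of factorizations.

(c) Absorb $Y$ into $a_1$ or $a_2$. Do the same with $X$, using $X_B\sw=\sw X_{B'}$ and $\sw X_B=X_{B'}\sw$.

(d) Let $W'$ be $W$ acting on the primed systems. On product vectors one checks that
\begin{align}
W\sw_{B_0B_0'}W^\dagger=W'^\dagger\,\sw_{BB'}\sw_{E_1E_1'}W'.
\end{align}
So $a_1,a_2$ can be replaced by $\one_{E_1}\otimes W'a_1$ and $\sw_{E_1E_1'}(\one_{E_1}\otimes W'a_2)$, which have the same norms.
\end{proof}

\subsection{Bounds for iid noise}

For $0<\delta<1$ and a block length $b$, put
\begin{align}
\kappa_\delta(\cN)&\coloneqq\min\big\{\kappa\ge1\ \big|\ \|\Pi-M\|\le\delta\ \text{ and }\ \|M\|_\ex\le\kappa\ \text{ for some }M\big\},\\
u_{b,\delta}(\cN)&\coloneqq\frac1b\log\kappa_\delta(\cN^{\otimes b})+5\delta\log(2d_B),\qquad Q_\ex(\cN)\coloneqq\inf_{b,\delta}u_{b,\delta}(\cN).
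\end{align}
By Lemma~\ref{lem:norm}~(a), $\kappa_\delta$ is the value of an SDP. Two Stinespring isometries differ by a partial isometry on the environment, which can be absorbed into $a_1$ and $a_2$. So $\kappa_\delta$ does not depend on this choice. Part (d) of the lemma shows that $\kappa_\delta(\mathcal R\circ\cM)\le\kappa_\delta(\cM)$ for all channels $\mathcal R$ and $\cM$.

A channel $\cM$ is \emph{degradable} if its complementary channel is a post-processing of $\cM$. Its quantum capacity then equals its maximal coherent information \cite{DS05}. We call $\cM$ a \emph{degradable extension} of $\cN$ if moreover $\cN=\mathcal R\circ\cM$ for some channel $\mathcal R$. Such extensions are a main source of upper bounds on the quantum capacity \cite{SS08,FKG20}, but finding good ones is a non-convex problem of unbounded dimension.

\begin{theorem}[Exchange bound]\label{thm:exchange}
Let $\cN$ be any channel.
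\begin{enumerate}
\item[(a)] For every $r>Q_\ex(\cN)$ there is $s>0$ such that, for all large $m$ and all $K\ge2^{rm}$,
\begin{align}
F(\cN^{\otimes m},K)\le\EX(\cN^{\otimes m},K)\le2^{-sm}.
\end{align}
In particular, every $u_{b,\delta}(\cN)$ is an upper bound on $Q(\cN)$.
\item[(b)] If $\cM$ is a degradable extension of $\cN^{\otimes j}$, then $Q_\ex(\cN)\le Q(\cM)/j$. In particular, $Q_\ex(\cN)=Q(\cN)$ for every degradable channel $\cN$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $b,\delta$ with $u_{b,\delta}(\cN)<r$. Let $M$ be optimal for $\kappa=\kappa_\delta(\cN^{\otimes b})$, and put $\Delta=\Pi^{\otimes b}-M$. Then $\|M\|\le1+\delta$, $\|\Delta\|\le\delta$ and $\|\Delta\|_\ex\le\delta d_B^b$.

On $N=\lfloor m/b\rfloor$ blocks, expand $\Pi^{\otimes bN}=(M+\Delta)^{\otimes N}$. Let $M_N$ be the sum of the terms with at most $5\delta N$ factors $\Delta$. Then
\begin{align}
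\|\Pi^{\otimes bN}-M_N\|\le\sum_{i>5\delta N}\binom Ni\delta^i(1+\delta)^{N-i}\le e^{-5\delta N}(1+\delta+e\delta)^N\le e^{-\delta N}.
\end{align}
By Lemma~\ref{lem:norm}~(b) and $\kappa\ge1$,
\begin{align}
\|M_N\|_\ex\le\sum_{i\le5\delta N}\binom Ni(\delta d_B^b)^i\kappa^{N-i}\le\big(\kappa(1+\delta)d_B^{5\delta b}\big)^N\le2^{m\,u_{b,\delta}(\cN)}.
\end{align}
Tensor $M_N$ with $\Pi$ on the remaining uses, which costs a factor of at most $d_B^b$. Lemma~\ref{lem:norm}~(a) gives
\begin{align}
\EX(\cN^{\otimes m},K)\le e^{-\delta N}+d_B^b\,2^{-m(r-u_{b,\delta}(\cN))},
\end{align}
and Proposition~\ref{prop:converse} completes the proof of (a).

(b) Fix $r>Q(\cM)$ and $0<\delta<1$. We show that
\begin{align}\label{eq:goal}
\kappa_\delta(\cM^{\otimes m})\le2^{rm+o(m)}.
\end{align}
Since $\kappa_\delta(\cN^{\otimes jm})\le\kappa_\delta(\cM^{\otimes m})$, the claim then follows by letting $m\to\infty$, $\delta\to0$ and $r\to Q(\cM)$.

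From now on $V:A\to BE$ and $\Pi$ refer to $\cM$. We may compose $\cM$ with a Stinespring isometry of its degrading channel, because this step can be undone by post-processing and does not change the coherent information. Thus $B=E'C$, and the channels from $A$ to $E'$ and from $A$ to $E$ coincide.

The isometries $V$ and $\tilde V\coloneqq\sw_{E'E}V$ have the same marginal on $E$. Hence $V=Y\tilde V$ for a unitary $Y$ on $B$. For any input, the outputs of $V$ and $\tilde V$ therefore have the same entropies $H(B)$ and $H(E')=H(E)$. In both cases,
\begin{align}
H(C|E')=H(B)-H(E)\le Q(\cM).
\end{align}
Lemma~\ref{lem:typical} now provides projectors $\Theta$ on $B^m$ such that, for large $m$,
\begin{align}
\tr_{C^m}\Theta\le2^{rm}\one,\qquad\|(\one-\Theta)V^{\otimes m}\|\le\delta/4,\qquad\|(\one-\Theta)\tilde V^{\otimes m}\|\le\delta/4 .
\end{align}
Consider the contraction $M_0\coloneqq Y^{\otimes m}\,\Theta\,\sw_{E'E}^{\otimes m}\,\Theta$. From
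\begin{align}
(M_0-\one)V^{\otimes m}=Y^{\otimes m}\big[\Theta\,\sw_{E'E}^{\otimes m}(\Theta-\one)V^{\otimes m}+(\Theta-\one)\tilde V^{\otimes m}\big]
\end{align}
we obtain $\|(M_0-\one)\Pi^{\otimes m}\|\le\delta/2$.

To bound $\|M_0\|_\ex$, write $B'=\tilde E\tilde C$. Let $a_0:E\to\tilde E\tilde CG$ relabel $E$ as $\tilde E$ and append $|\Gamma\rangle_{\tilde CG}$. Then $a_0^\dagger\sw_{BB'}a_0=\sw_{E'E}\otimes\one_C$. Moving both projectors through the swap gives
\begin{align}
\Theta\,\sw_{E'E}^{\otimes m}\,\Theta=a^\dagger\,\sw_{BB'}^{\otimes m}\,a,\qquad a\coloneqq\Theta_{B'^m}\,a_0^{\otimes m}.
\end{align}
Since $\|a^\dagger a\|=\|\tr_{C^m}\Theta\|$, Lemma~\ref{lem:norm}~(c) yields $\|M_0\|_\ex\le2^{rm}$.

It remains to suppress $M_0$ outside the range of $\Pi^{\otimes m}$. Let $\mathrm{Ch}_t$ be the Chebyshev polynomial of degree $t=\lceil\sqrt m\ln(4/\delta)\rceil$, and put
\begin{align}
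p(w)\coloneqq\mathrm{Ch}_t\Big(\frac{m+1-2w}{m-1}\Big)\Big/\mathrm{Ch}_t\Big(\frac{m+1}{m-1}\Big).
\end{align}
The denominator is at least $\frac12e^{2t/\sqrt m}\ge2/\delta$. So $p(0)=1$ and $|p(w)|\le\delta/2$ for $1\le w\le m$. The operator $O\coloneqq p\big(\sum_i(\one-\Pi_i)\big)$ therefore satisfies $\|O-\Pi^{\otimes m}\|\le\delta/2$, and
\begin{align}
\|M_0O-\Pi^{\otimes m}\|\le\delta .
\end{align}
By Fourier expansion on the Boolean cube, $O$ is a combination of at most $(m+1)^t$ unitaries $\prod_{i\in S}(2\Pi_i-\one)$ with $|S|\le t$, and all coefficients have modulus at most one. Expanding in Weyl operators on the systems $B_i$ with $i\in S$ writes each of these unitaries as a sum of at most $d_B^{2t}$ products of a unitary on $B^m$ and a contraction on $E^m$. Lemma~\ref{lem:norm}~(c) gives
\begin{align}
\|M_0O\|_\ex\le\big((m+1)d_B^2\big)^t\,2^{rm}=2^{rm+o(m)},
\end{align}
which proves \eqref{eq:goal}.
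\end{proof}

The exponential decay of $F$ itself above these rates is known. It was shown for degradable channels and extensions by Kondra {\it et al.}~\cite{KBKBW}, and for general channels in \cite{CT26,BT26}. The proof above also borrows from this literature. The swap symmetry and the use of $H(C|E')$ go back to Morgan and Winter \cite{MW14}. Low-degree polynomials appear in \cite{KBKBW}, and are used in \cite{BT26} to approximate $\Pi^{\otimes m}$. The new point is that one convex program of polynomial size, defined for every channel, captures all of these degradable-extension bounds.

\section{Examples}\label{sec:examples}

We start with the two noise models studied numerically in \cite{KZFB}.

\begin{example}[Depolarizing noise]
Let each of the three Pauli errors occur with probability $p/3$, where $0\le p<1/2$. The Choi state is isotropic with overlap $1-p$ with $\Phi$, so the channel is not PPT. Proposition~\ref{prop:cloning}~(a), together with mixing in the maximally mixed state, gives $\ext(\cN)=\lfloor1/(1-2p)\rfloor$. For one logical qubit and $n_e,n_d=2^{o(m)}$, Theorem~\ref{thm:limit} yields
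\begin{align}
\SDP^\star_{n_e,n_d}(\cN^{\otimes m},2)=\frac12+\frac1{2\min\{n_d,\lfloor1/(1-2p)\rfloor\}}+o(1).
\end{align}
With many decoders, the limit is a staircase in $p$. It equals $1$ on $[0,\frac14)$, then $\frac34$ on $[\frac14,\frac13)$, then $\frac23$ on $[\frac13,\frac38)$, and so on. No subexponential level can show that the capacity vanishes at any $p<1/4$. With a single decoder, the limit is $1$ for all $p<1/2$.
\end{example}

\begin{example}[Amplitude damping]
For a damping parameter $0<\gamma<1/2$, the channel is degradable and has positive capacity \cite{GF05}. An input of maximal coherent information thus has full rank. With its purifying system $R$ we have $I(R:E)>0$, because the complementary channel is not constant. Hence
\begin{align}
Q_1^\NS(\cN)\ge\tfrac12I(R:B)=Q(\cN)+\tfrac12I(R:E)>Q(\cN).
\end{align}
At all rates strictly between $Q(\cN)$ and $Q_1^\NS(\cN)$, every subexponential level of $\SDP^\NS$ tends to one, while $\EX$ tends to zero.
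\end{example}

For erasures, the same separation persists with all PPT constraints.

\begin{corollary}\label{cor:erasure}
Let $\cN$ be the erasure channel in dimension $d\ge2$ with erasure probability $0<p<1/2$. Let $(1-2p)\log d<r<(1-p)\log d$ and $K=\lceil2^{rm}\rceil$. Then there is $s>0$ such that
\begin{align}
\min_{n_e,n_d\le2^{sm}}\SDP^\PPT_{n_e,n_d}(\cN^{\otimes m},K)\to1,\qquad\text{while}\qquad F(\cN^{\otimes m},K)\le\EX(\cN^{\otimes m},K)\le2^{-sm}
\end{align}
for all large $m$.
\end{corollary}

\begin{proof}
The channel is degradable with capacity $(1-2p)\log d>0$ \cite{BDS97,DS05}, so it is neither antidegradable nor PPT. By Theorems~\ref{thm:limit} and \ref{thm:exchange}, it suffices to show that $Q_1^\PPT(\cN)\ge(1-p)\log d$.

By \cite{LM15}, $\SDP^\PPT_{1,1}(\cN^{\otimes m},K)\ge\tr[T\varrho^{\otimes m}]$ for $\varrho=J_\cN^\tp/d$ and every operator $T$ on $A^mB^m$ with
\begin{align}
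0\le T\le\one,\qquad d^{-m}\tr_{A^m}T=\one/K^2,\qquad\|T^{\tp_B}\|\le1/K .
\end{align}
We take $T$ block diagonal in the set $S$ of unerased positions. If $D\coloneqq d^{|S|}\ge2K$, its block is $\beta\one+(1-\beta)\Phi_{A_SB_S}$, where $\beta\in[0,K^{-2}]$ solves $\beta+(1-\beta)/D^2=K^{-2}$. The partial transpose of this block has norm at most $K^{-2}+1/D\le1/K$. All other blocks are $\one/K^2$. Then $\tr[T\varrho^{\otimes m}]$ is at least the probability that $d^{|S|}\ge2K$. Below the rate $(1-p)\log d$, this probability tends to one.
\end{proof}

For this channel, any rounding scheme that loses less than a fixed amount $\ve<1$ of fidelity thus needs a level that grows as a power of the physical dimension $d^m$. A level polynomial in the dimension is sufficient by \cite{BBFS,KZFB}, so the required level is $2^{\Theta(m)}$.

\appendix

\section{A conditionally typical projector}

The following is a standard consequence of Schur--Weyl duality and the post-selection technique.

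\begin{lemma}\label{lem:typical}
Fix systems $E'$, $C$ and numbers $r>h$. There are projectors $\Theta_m$ on $(E'C)^m$ with $\tr_{C^m}\Theta_m\le2^{rm}\one$ for all large $m$, and with the following property. If $\mathcal K$ is a channel from $A$ to $E'C$ all of whose outputs satisfy $H(C|E')\le h$, then $\|(\mathcal K^\dagger)^{\otimes m}(\one-\Theta_m)\|\to0$.
\end{lemma}

\begin{proof}
Let $P_\mu$ and $P'_\nu$ be the non-zero isotypic projectors of the symmetric group on $(E'C)^m$ and on $E'^m$. They commute, because $P'_\nu$ commutes with all permutations. We use three facts \cite{CM06}, which hold for both families. There are polynomially many Young diagrams, $\tr P_\mu=2^{mH(\mu/m)+O(\log m)}$, and
\begin{align}\label{eq:KW}
\tr[P_\mu\,\omega^{\otimes m}]\le\operatorname{poly}(m)\,2^{-mD(\mu/m\,\|\operatorname{spec}\omega)}
\end{align}
for every state $\omega$. Let $\Theta_m$ be the sum of $P_\mu P'_\nu$ over all pairs with $H(\mu/m)-H(\nu/m)\le(r+h)/2$.

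The operator $\tr_{C^m}P_\mu$ commutes with permutations and with $u^{\otimes m}$ for all unitaries $u$ on $E'$. It is therefore a combination of the $P'_\nu$, and the coefficient of $P'_\nu$ is at most $\tr P_\mu/\tr P'_\nu$. Hence $\tr_{C^m}\Theta_m\le\operatorname{poly}(m)\,2^{m(r+h)/2}\one$.

Let $\omega$ be an output of $\mathcal K$. On $\omega^{\otimes m}$, the projector $\Theta_m$ can fail only if $H(\mu/m)$ or $H(\nu/m)$ differs from the corresponding entropy of $\omega$ by at least $(r-h)/4$. By \eqref{eq:KW}, Pinsker's inequality and continuity of the entropy, this has exponentially small probability, uniformly in $\omega$.

Finally, $(\mathcal K^\dagger)^{\otimes m}(\one-\Theta_m)$ is positive and permutation invariant, so its norm is attained on a permutation-invariant state. Every such state is at most $(m+1)^{d_A^2}$ times a mixture of states $\rho^{\otimes m}$ \cite{CKR09}. This proves the claim.
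\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AS26} R.~G.~Ahmed and G.~Smith, \emph{Distributed monogamy of entanglement limits quantum channel simulation}, arXiv:2607.08591 (2026).

\bibitem{AJW19} A.~Anshu, R.~Jain and N.~A.~Warsi, \emph{Building blocks for communication over noisy quantum networks}, IEEE Trans.\ Inf.\ Theory \textbf{65}, 1287 (2019).

\bibitem{BT26} S.~Beigi and M.~Tomamichel, \emph{Strong converses for quantum channel capacities from blowing-up lemmata}, arXiv:2609.11771 (2026).

\bibitem{BDS97} C.~H.~Bennett, D.~P.~DiVincenzo and J.~A.~Smolin, \emph{Capacities of quantum erasure channels}, Phys.\ Rev.\ Lett.\ \textbf{78}, 3217 (1997).

\bibitem{BSST02} C.~H.~Bennett, P.~W.~Shor, J.~A.~Smolin and A.~V.~Thapliyal, \emph{Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem}, IEEE Trans.\ Inf.\ Theory \textbf{48}, 2637 (2002).

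\bibitem{BP26} B.~Bergh and M.~Parentin, \emph{Permutation invariant optimization problems in quantum information theory: a framework for channel fidelity and beyond}, arXiv:2604.27040 (2026).

\bibitem{BBFS} M.~Berta, F.~Borderi, O.~Fawzi and V.~B.~Scholz, \emph{Semidefinite programming hierarchies for constrained bilinear optimization}, Math.\ Program.\ \textbf{194}, 781 (2022); arXiv:1810.12197.

\bibitem{CAS26} C.~Castro-Landolt, R.~G.~Ahmed and G.~Smith, \emph{Optimal fidelity over zero-capacity erasure channels}, arXiv:2611.30902 (2026).

\bibitem{CTV} Y.~M.~Chee, H.~Ta and V.~K.~Vu, \emph{Efficient approximation of quantum channel fidelity exploiting symmetry}, arXiv:2308.15884.

\bibitem{CT26} H.-C.~Cheng and M.~Tomamichel, \emph{No information transmission through quantum channels above capacity}, arXiv:2609.08998 (2026).

\bibitem{CKR09} M.~Christandl, R.~K\"onig and R.~Renner, \emph{Postselection technique for quantum channels with applications to quantum cryptography}, Phys.\ Rev.\ Lett.\ \textbf{102}, 020504 (2009).

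\bibitem{CM06} M.~Christandl and G.~Mitchison, \emph{The spectra of quantum states and the Kronecker coefficients of the symmetric group}, Commun.\ Math.\ Phys.\ \textbf{261}, 789 (2006).

\bibitem{DBH26} S.~Das, S.~B\"auml and K.~Horodecki, \emph{The composition of any two PPT channels is key breaking}, arXiv:2612.02372 (2026).

\bibitem{DS05} I.~Devetak and P.~W.~Shor, \emph{The capacity of a quantum channel for simultaneous transmission of classical and quantum information}, Commun.\ Math.\ Phys.\ \textbf{256}, 287 (2005).

\bibitem{DPS04} A.~C.~Doherty, P.~A.~Parrilo and F.~M.~Spedalieri, \emph{Complete family of separability criteria}, Phys.\ Rev.\ A \textbf{69}, 022308 (2004).

\bibitem{FKG20} M.~Fanizza, F.~Kianvash and V.~Giovannetti, \emph{Quantum flags and new bounds on the quantum capacity of the depolarizing channel}, Phys.\ Rev.\ Lett.\ \textbf{125}, 020503 (2020).

\bibitem{FST22} O.~Fawzi, A.~Shayeghi and H.~Ta, \emph{A hierarchy of efficient bounds on quantum capacities exploiting symmetry}, IEEE Trans.\ Inf.\ Theory \textbf{68}, 7346 (2022).

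\bibitem{GF05} V.~Giovannetti and R.~Fazio, \emph{Information-capacity description of spin-chain correlations}, Phys.\ Rev.\ A \textbf{71}, 032314 (2005).

\bibitem{HSW23} T.~Holdsworth, V.~Singh and M.~M.~Wilde, \emph{Quantifying the performance of approximate teleportation and quantum error correction via symmetric 2-PPT-extendible channels}, Phys.\ Rev.\ A \textbf{107}, 012428 (2023).

\bibitem{KDWW} E.~Kaur, S.~Das, M.~M.~Wilde and A.~Winter, \emph{Extendibility limits the performance of quantum processors}, Phys.\ Rev.\ Lett.\ \textbf{123}, 070502 (2019); see also arXiv:1803.10710.

\bibitem{KBKBW} T.~V.~Kondra, R.~Brinster, H.~Kampermann, D.~Bru{\ss} and N.~Wyderka, \emph{Sharp quantum capacity thresholds: exponential strong converses for degradable and antidegradable channels}, arXiv:2608.01308 (2026).

\bibitem{KZFB} G.~Ko{\ss}mann, J.~A.~Zeiss, O.~Fawzi and M.~Berta, \emph{On approximate quantum error correction for symmetric noise}, arXiv:2507.12326 (2025).

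\bibitem{LM15} D.~Leung and W.~Matthews, \emph{On the power of PPT-preserving and non-signalling codes}, IEEE Trans.\ Inf.\ Theory \textbf{61}, 4486 (2015).

\bibitem{MW14} C.~Morgan and A.~Winter, \emph{``Pretty strong'' converse for the quantum capacity of degradable channels}, IEEE Trans.\ Inf.\ Theory \textbf{60}, 317 (2014).

\bibitem{OW05} J.~Oppenheim and A.~Winter, \emph{Uncommon information (the cost of exchanging a quantum state)}, arXiv:quant-ph/0511082.

\bibitem{PBHS13} {\L}.~Pankowski, F.~G.~S.~L.~Brand\~ao, M.~Horodecki and G.~Smith, \emph{Entanglement distillation by extendible maps}, Quantum Inf.\ Comput.\ \textbf{13}, 751 (2013).

\bibitem{RW05} M.~Reimpell and R.~F.~Werner, \emph{Iterative optimization of quantum error correcting codes}, Phys.\ Rev.\ Lett.\ \textbf{94}, 080501 (2005).

\bibitem{SS08} G.~Smith and J.~A.~Smolin, \emph{Additive extensions of a quantum channel}, IEEE Information Theory Workshop (2008); arXiv:0712.2471.

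\bibitem{SS12} G.~Smith and J.~A.~Smolin, \emph{Detecting incapacity of a quantum channel}, Phys.\ Rev.\ Lett.\ \textbf{108}, 230507 (2012).

\bibitem{WWW24} K.~Wang, X.~Wang and M.~M.~Wilde, \emph{Quantifying the unextendibility of entanglement}, New J.\ Phys.\ \textbf{26}, 033013 (2024).

\bibitem{Wat13} J.~Watrous, \emph{Simpler semidefinite programs for completely bounded norms}, Chicago J.\ Theor.\ Comput.\ Sci.\ (2013), article 8.

\bibitem{Wer98} R.~F.~Werner, \emph{Optimal cloning of pure states}, Phys.\ Rev.\ A \textbf{58}, 1827 (1998).

\end{thebibliography}

\end{document}
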